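\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\tw}{\operatorname{tw}}

\begin{document}
\title{The Degree Dichotomy for Minimum $t$-Spanners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the complexity of the Minimum $t$-Spanner problem on unweighted graphs of maximum degree $\Delta$, for all fixed integers $t\geq 2$ and $\Delta\geq 3$. This completes a classification begun by Cai and Keil in 1994. The problem is solvable in linear time if $(t-1)(\Delta-2)\leq 3$. Otherwise it is \textbf{NP}-hard, even on planar graphs. The five tractable cases correspond to the five Platonic solids, although the algorithm does not assume planarity. With unit lengths and arbitrary edge costs, the same dichotomy holds with threshold $2$ in place of $3$. As a consequence of our reduction, if $\mathbf P\neq\mathbf{NP}$, neither the non-dominated set nor the extreme points of the Multiobjective Spanner problem can be computed in output-polynomial time, even on unweighted planar graphs of maximum degree $3$.
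\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a connected, simple, undirected graph whose edges have length $1$. A set $S\subseteq E$ is a \emph{$t$-spanner} if every distance in $(V,S)$ is at most $t$ times the corresponding distance in $G$ \cite{PS}. The least such $t$ is the \emph{stretch factor} of $S$, and it is always an integer. We ask for which stretch factors and which degree bounds an optimal spanner can be found efficiently.

\begin{definition}[Minimum (Cost) $t$-Spanner Problem]
Let $t\geq 2$ be a fixed integer. Given $G$, the \emph{Minimum $t$-Spanner} problem asks for a $t$-spanner with the fewest edges. In the \emph{Minimum Cost $t$-Spanner} problem, we are also given costs $c_1\colon E\to\mathbb Z$ and minimize $\sum_{e\in S}c_1(e)$. In both problems all lengths are $1$.
\end{definition}

Bökler and Jasper \cite{BJ} treat cost and stretch as two objectives. Their \emph{Multiobjective Spanner (MSp)} problem asks for the set $\mathcal Y_N$ of non-dominated pairs (cost, stretch factor). The problem MSp\textsuperscript{YEx} asks only for the \emph{extreme points}, the pairs that uniquely minimize some non-negative weighted sum of the objectives. They prove that neither problem is in the class \textbf{OP} of problems solvable in output-polynomial time, unless $\mathbf P=\mathbf{NP}$. Their results for maximum degree $3$ use non-uniform costs and lengths, and they point out the contrast with unweighted graphs of small degree, where some stretch factors are easy. Our question is exactly how far this easy part of the trade-off extends.

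Minimum $t$-Spanner is \textbf{NP}-hard for every $t\geq2$ \cite{PS,Cai}. Cai and Keil \cite{CK} began the classification by the maximum degree $\Delta$. They gave a linear-time algorithm for $t=2$, $\Delta\leq4$ and proved hardness for $\Delta=9$. On planar graphs, hardness was shown by Brandes and Handke \cite{BH} for $t\geq5$ and by Kobayashi \cite{Kob} for $t\in\{2,3,4\}$. Kobayashi also lowered the degree bounds. Gómez, Miyazawa and Wakabayashi solved the case $(t,\Delta)=(3,3)$ in polynomial time \cite{GMW1}. They proved hardness on planar graphs for $(2,7)$, for $(3,5)$ and for $(t,4)$ with $t\geq4$ \cite{GMW2}. Recent work shows hardness of $(2,7)$ on unit disk graphs \cite{UDG} and studies the parameterized complexity of spanners with independent costs and lengths \cite{BCJ}. To the best of our knowledge, the cases
\[ (2,5),\qquad (2,6),\qquad (3,4),\qquad (t,3)\ \text{ for } t\geq4 \]
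have remained open.

\subsubsection{Contribution and Organisation.}
We settle all of these cases. Throughout, $t\geq2$ and $\Delta\geq3$ are fixed integers and
\[ \kappa=(t-1)(\Delta-2). \]

\begin{theorem}\label{thm:main}
On degree-$\Delta$ bounded graphs, Minimum $t$-Spanner is solvable in linear time if $\kappa\leq3$. If $\kappa\geq4$, it is \textbf{NP}-hard on degree-$\Delta$ bounded planar graphs, and it has no polynomial-time approximation scheme on general degree-$\Delta$ bounded graphs unless $\mathbf P=\mathbf{NP}$.
\end{theorem}

The inequality $\kappa\leq3$ says that there is a Platonic solid in which $\Delta$ faces with $t+1$ sides meet at each vertex. The new tractable cases $(2,5)$ and $(4,3)$ belong to the icosahedron and the dodecahedron. The hard instances are built from the three regular tilings of the plane.

After the preliminaries in Section~\ref{sec:pre}, we prove the two halves of Theorem~\ref{thm:main} in Sections~\ref{sec:easy} and~\ref{sec:hard}. The algorithms of \cite{CK,GMW1} split the graph into classes of overlapping short cycles, which have a simple structure for $\kappa\leq2$. For $\kappa=3$, these classes can have arbitrarily large treewidth. We show that the treewidth becomes bounded once an exchange argument has fixed some of the edges. This argument needs unit costs, and Section~\ref{sec:cost} shows that the restriction is necessary.

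\begin{theorem}\label{thm:cost}
On degree-$\Delta$ bounded graphs, Minimum Cost $t$-Spanner is solvable with linearly many arithmetic operations if $\kappa\leq2$. If $\kappa\geq3$, it is \textbf{NP}-hard, even on planar graphs with costs in $\{0,1\}$.
\end{theorem}

In Section~\ref{sec:msp}, we strengthen Theorems~2 and~4 of \cite{BJ}.

\begin{theorem}\label{thm:msp}
If $\mathbf P\neq\mathbf{NP}$, then neither MSp nor MSp\textsuperscript{YEx} is in \textbf{OP}, even for unweighted degree-$3$ bounded planar instances.
\end{theorem}

Section~\ref{sec:end} closes with open questions.

\section{Preliminaries}\label{sec:pre}
We write $[n]=\{1,\dots,n\}$ and denote treewidth by $\tw$. A graph is \emph{degree-$\Delta$ bounded} if its maximum degree is at most $\Delta$, and $G$ always denotes such a graph. A cycle is \emph{inside} a set $U\subseteq V$ if all its vertices belong to $U$.

A cycle is \emph{short} if it has at most $t+1$ edges. A set $R\subseteq E$ is \emph{removable} if $E\setminus R$ is a $t$-spanner. It suffices to check the stretch on adjacent pairs \cite{PS}. Hence $R$ is removable if and only if every $e\in R$ has a \emph{witness}, that is, a short cycle whose only edge in $R$ is $e$.

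Let $B$ be the bipartite incidence graph whose \emph{nodes} are the edges and the short cycles of $G$. Every vertex of $G$ lies on a bounded number of short cycles, so $B$ can be built in linear time. A removable set together with a choice of witnesses is the same as an induced matching of $B$. On graphs of bounded treewidth, an induced matching of maximum weight can be found with linearly many operations, by computing a tree decomposition \cite{Bod} and applying dynamic programming \cite{ALS}.

An edge is \emph{private} if it lies on exactly one short cycle. A short cycle is \emph{inner} if it has no private edge. A \emph{core edge} is an edge of an inner cycle. In particular, every core edge lies on at least two short cycles. Let $J$ be the subgraph of $B$ induced by the core edges and all short cycles.

\begin{lemma}\label{lem:exchange}
If $\tw(J)$ is bounded on a class of degree-$\Delta$ bounded graphs, then Minimum $t$-Spanner is solvable in linear time on this class.
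\end{lemma}
\begin{proof}
Let $R$ be removable and let $e\in R$ be neither private nor a core edge. Its witness $C$ is not inner, so $C$ has a private edge $e'\notin R$. Replace $e$ by $e'$. Then $C$ is a witness for $e'$, and no other witness contains $e'$. Thus some largest removable set consists of core edges and private edges only.

It therefore suffices to find a largest induced matching in the subgraph of $B$ induced by $J$ and the private edges. This subgraph arises from $J$ by attaching leaves. \qed
\end{proof}

For $U\subseteq V$, define
\[ \partial(U)=\Delta|U|-2|E(G[U])|=\sum_{v\in U}\bigl(\Delta-\deg_{G[U]}(v)\bigr). \]
At most $\partial(U)$ edges leave $U$. If we add $j$ vertices to $U$ and thereby gain at least $j+1$ edges, then $\partial$ changes by at most
\begin{equation}\label{eq:ear}
(\Delta-2)j-2,
\end{equation}
with equality only if exactly $j+1$ edges are gained. We call $U$ \emph{thin} if there is a chain $\emptyset=U_0\subseteq\dots\subseteq U_r=U$ with $|U_i\setminus U_{i-1}|\leq11$ and $\partial(U_i)\leq10$ for all $i\in[r]$.

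\begin{lemma}\label{lem:thin}
There is a constant $\omega=\omega(t,\Delta)\geq1$ such that, for every thin set $U$, the edges of $G[U]$ and the short cycles of $G$ induce a subgraph of $B$ of treewidth at most $\omega$.
\end{lemma}
\begin{proof}
Let the $i$-th bag contain the short cycles that meet $U_i$ and are not inside $U_{i-1}$, together with their edges in $G[U]$. Each of these cycles contains a vertex of $U_i\setminus U_{i-1}$ or an edge leaving $U_{i-1}$. Hence the bags have bounded size.

The bags containing a given cycle are consecutive. For an edge $e$ of $G[U]$, let $i$ be minimal with $e\subseteq U_i$. All short cycles through $e$ belong to the $i$-th bag, so the bags containing $e$ are consecutive as well. Apart from isolated nodes, we have a path decomposition. \qed
\end{proof}

Let $X$ be a set of nodes of $J$. A node of $X$ is a \emph{boundary node} if it has a neighbor in $J$ outside $X$, and \emph{interior} otherwise. We call $X$ a \emph{piece} if it has at most two boundary nodes and $\tw(J[X])\leq\omega$.

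\begin{lemma}\label{lem:pieces}
Suppose that every subdivision of a $3$-connected graph in $J$ has a branch node that is interior to some piece. Then $\tw(J)\leq\omega+1$.
\end{lemma}
\begin{proof}
We may assume $\tw(J)\geq3$. Among the simple topological minors of $J$ of treewidth $\tw(J)$, let $K$ have the fewest vertices. Then $K$ is $2$-connected, since the treewidth is attained in a block. If $K$ had a separator $\{a,b\}$, its two sides with the edge $ab$ added would be smaller topological minors, and one of them would have treewidth $\tw(K)$. So $K$ is $3$-connected.

Take a subdivision of $K$ in $J$ and a branch node $v$ interior to a piece $X$. Every other branch node is joined to $v$ by three internally disjoint paths, and hence lies in $X$. A subdivided edge that leaves $X$ contains both boundary nodes. Two subdivided edges share at most one node, so at most one of them leaves $X$. Thus, after deleting at most one edge, $K$ is a minor of $J[X]$. This gives $\tw(K)\leq\omega+1$. \qed
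\end{proof}

\section{Tractability}\label{sec:easy}
We show that $\tw(J)$ is bounded whenever $\kappa\leq3$. The vertex sets constructed below are needed only for the analysis. We begin with $\kappa\leq2$, that is, with $(t,\Delta)\in\{(2,3),(2,4),(3,3)\}$. These are the cases treated in \cite{CK,GMW1}, and we include a short common proof.

\begin{lemma}\label{lem:small}
If $\kappa\leq2$, then $\tw(B)\leq\omega$.
\end{lemma}
\begin{proof}
Order the cycles of a component of $B$ so that each one after the first shares an edge with an earlier one. Add their vertex sets in this order. The first set has $\partial\leq(\Delta-2)(t+1)\leq6$. The new vertices of each later cycle form paths with $j\leq t-1$ vertices. By \eqref{eq:ear}, each such path changes $\partial$ by at most $\kappa-2\leq0$. The union is therefore thin, and Lemma~\ref{lem:thin} applies. \qed
\end{proof}

\subsubsection{Stretch 2 and Degree 5.}
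Let $(t,\Delta)=(2,5)$, so the short cycles are the triangles. A \emph{wheel} consists of a vertex $a$ and a cycle in the graph $L(a)$ induced by the neighbors of $a$. Note that $K_4$ is a wheel.

\begin{lemma}\label{lem:wheel}
If all vertices of a core edge or a triangle belong to one wheel, then this node of $J$ is interior to a piece.
\end{lemma}
\begin{proof}
Let $U$ be the vertex set of the wheel. If its cycle has length $r\leq5$, then $\partial(U)\leq5(r+1)-4r\leq10$. Apply the following rules as long as possible.
\begin{enumerate}
\item[(i)] Add a vertex with at least three neighbors in $U$.
\item[(ii)] Add two adjacent vertices that each have at least two neighbors in $U$.
\end{enumerate}
Neither rule increases $\partial(U)$, and both keep the minimum degree of $G[U]$ at least $3$. The final set $U$ is thin. Let $X$ consist of the core edges of $G[U]$ and the triangles with at least two vertices in $U$. By Lemma~\ref{lem:thin}, $\tw(J[X])\leq\omega$. All edges in $X$ and all triangles inside $U$ are interior. It remains to count the boundary nodes.

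A boundary node is a triangle $xyz$ with $x,y\in U$ and $z\notin U$ that has a core edge at $z$, say $xz$. This edge lies on a second triangle $xzp$. By (i), the only neighbors of $z$ in $U$ are $x$ and $y$, so $p\notin U$. By (ii), the only neighbor of $p$ in $U$ is $x$. Since $x$ has at least three neighbors in $U$, it has exactly three, and its other neighbors are $z$ and $p$.

It follows that $xp$ is private, so $xzp$ is not inner. The only other triangle on the core edge $xz$ is $xyz$, which must therefore be inner. Hence $yz$ is a core edge, and the same conclusions hold for $y$.

Thus $x$ and $y$ together contribute $4$ to $\partial(U)$. Moreover, $x$ determines the triangle $xyz$, because $z$ is the only neighbor of $x$ outside $U$ with two neighbors in $U$. The same holds for $y$. Distinct boundary nodes therefore share no vertex of $U$. As $\partial(U)\leq10$, there are at most two. \qed
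\end{proof}

\begin{lemma}\label{lem:ico}
If $(t,\Delta)=(2,5)$, then $\tw(J)\leq\omega+1$.
\end{lemma}
\begin{proof}
Consider a subdivision of a $3$-connected graph in $J$. Each of its nodes has degree at least $2$, so each of its triangles has at least two core edges. By Lemmas~\ref{lem:pieces} and~\ref{lem:wheel}, it suffices to show that the vertices of any branch node belong to a wheel.

First let the branch node be an edge $ab$. It lies on three triangles $abx$, $aby$, $abz$ that each have a second core edge. By symmetry, assume that $ax$ and $ay$ are core edges. Then $x$ and $y$ each have a neighbor other than $b$ in $L(a)$. If one of these neighbors is in $\{x,y,z\}$, then $L(a)$ has a triangle through $b$. Otherwise both are the fifth vertex $p$ of $L(a)$, and $bxpy$ is a cycle. In both cases, a wheel contains $a$ and $b$.

Now let the branch node be a triangle $abc$, and assume that no wheel contains $a$, $b$ and $c$. There are further triangles $abx$, $bcy$, $caz$ with at least two core edges each. The vertices $x,y,z$ are distinct, as $abc$ lies in no $K_4$. The graph $L(a)$ contains the path $xbcz$ and at most one more vertex $p$. By assumption, $bc$ lies on no cycle of $L(a)$. In particular, $xc$, $xz$ and $bz$ are not edges.

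We claim that $abx$ is inner. By symmetry between $a$ and $b$, assume that $ax$ is a core edge. If $abx$ is not inner, then $axp$ is an inner triangle. So $p$ has a second neighbor in $L(a)$. This neighbor is not $c$ or $z$, since that would close a cycle through $bc$. Hence it is $b$. But then $\{a,b,x,p\}$ is a clique, and $abx$ is inner after all.

In the same way, $caz$ is inner. So $ax$ and $az$ both lie on a second triangle, and these can only be $axp$ and $azp$. Then $pxbcz$ is a cycle of $L(a)$ through $bc$, a contradiction. \qed
\end{proof}

\subsubsection{Stretch 4 and Degree 3.}
Let $(t,\Delta)=(4,3)$. Call a non-empty set $W\subseteq V$ \emph{solid} if $G[W]$ is connected and has minimum degree at least $2$. Then $\partial(W)$ is the number of vertices of degree $2$ in $G[W]$.

Suppose that a short cycle $D$ meets a solid set $W$ and has $j\geq1$ vertices outside $W$. Every vertex of $W$ has at most one neighbor outside $W$. So each maximal subpath of $D$ in $W$ has at least two vertices, and its ends have degree $2$ in $G[W]$. As $D$ has at most five vertices, there is only one such subpath, and $j\leq3$. The set $W\cup V(D)$ is solid, and by \eqref{eq:ear},
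\begin{equation}\label{eq:cubic}
\partial(W\cup V(D))\leq\partial(W)+j-2,
\end{equation}
with equality only if all new edges belong to $D$.

An \emph{extension} of a solid set $U$ is a solid set $U'\supsetneq U$ with $|U'\setminus U|\leq11$ and $\partial(U')\leq\partial(U)$. A solid set without extensions is \emph{closed}. By \eqref{eq:cubic}, every closed set $U$ has the following property.
\begin{itemize}
\item[$(*)$] A short cycle that meets $U$ and is not inside $U$ has length $5$ and exactly two vertices in $U$. These are consecutive on the cycle and have degree $2$ in $G[U]$.
\end{itemize}

\begin{lemma}\label{lem:absorb}
Every inner cycle that meets a closed set $U$ is inside $U$.
\end{lemma}
\begin{proof}
Otherwise, by $(*)$, there is an inner cycle $I=v_0v_1v_2v_3v_4$ that meets $U$ exactly in $v_0$ and $v_1$. Put $v_5=v_0$, and let $u_1$ be the neighbor of $v_1$ in $U\setminus\{v_0\}$. For $i\in[4]$, we construct a solid set $W_i$ with $\partial(W_i)=\partial(U)+1$ such that $G[W_i]$ arises from $G[U]$ by adding the paths
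\[ v_1v_2v_3v_4v_0\qquad\text{and}\qquad u_kw_ku_{k+1}v_{k+1}\quad(1\leq k<i), \]
where all $w_k$ and $u_{k+1}$ are new vertices. The set $W_1=U\cup V(I)$ is not an extension of $U$. So equality holds in \eqref{eq:cubic}, and $W_1$ has the required form.

Suppose that $W_i$ is given. In $G[W_i]$, the vertices $v_0,\dots,v_i$ have degree $3$ and the other vertices of $I$ have degree $2$. Since $I$ is inner, there is a short cycle $D\neq I$ through $v_iv_{i+1}$.

Assume that $D$ is inside $W_i$. Then it contains $v_0v_4$. After leaving $U$ along this edge, it returns to $U$ along $v_2v_1$ or $w_1u_1$. By the description of $G[W_i]$, the only way to do so with at most five edges is $v_0v_4v_3v_2v_1$. This forces $D=I$. Hence $D$ is not inside $W_i$.

Both neighbors of $v_i$ on $D$ lie in $W_i$, so $D$ has $j\leq2$ vertices outside $W_i$. The set $W_{i+1}=W_i\cup V(D)$ has at most $3+2i\leq11$ vertices outside $U$, and it is not an extension of $U$. Therefore $j=2$, and equality holds in \eqref{eq:cubic}. So $D$ meets $W_i$ exactly in $v_i$ and its two neighbors on $D$, and these neighbors have degree $2$ in $G[W_i]$.

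For $i<4$, the two neighbors must be $v_{i+1}$ and $u_i$, so $W_{i+1}$ has the required form. For $i=4$, one of them is $v_0$, which has degree $3$. This is a contradiction. \qed
\end{proof}

A core edge of $G[U]$ is \emph{exposed} if it lies on a short cycle that is not inside $U$.

\begin{lemma}\label{lem:exposed}
A closed set $U$ has at most $\partial(U)/2$ exposed edges.
\end{lemma}
\begin{proof}
By $(*)$, both ends of an exposed edge have degree $2$ in $G[U]$. It thus suffices to show that exposed edges are pairwise disjoint. Assume that $x'x$ and $xy$ are two exposed edges, and let $I$ be an inner cycle through $xy$. By Lemma~\ref{lem:absorb}, $I$ is inside $U$, so it contains the path $x'xy$.

Suppose first that $I$ has a vertex of degree $3$ in $G[U]$. Walk along $I$ from $x$ to the first such vertex. The last edge of this walk lies on a short cycle $D\neq I$, and $D$ is inside $U$ by $(*)$. Hence $D$ follows $I$ through the vertices of degree $2$, and it contains the four edges of $I$ at $x'$, $x$ and $y$. Four consecutive edges determine a cycle of length at most $5$. So $D=I$, a contradiction.

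Otherwise $G[U]=I$, because $G[U]$ is connected. Write $I=v_1\dots v_r$ with indices modulo $r$, so that $\partial(U)=r$. Each edge $v_iv_{i+1}$ lies on a second short cycle. By $(*)$, this cycle has the form $v_iu_iw_iu_{i+1}v_{i+1}$, where $u_i$ is the unique neighbor of $v_i$ outside $U$ and $w_i\notin U$. Vertices with different names may coincide. Adding all $u_i$ and $w_i$ to $U$ gives a solid set $U'$ with at most $10$ new vertices. We count its vertices of degree $2$, none of which is in $U$.

Let $s$ be the number of indices $i$ with $w_{i-1}\neq w_i$. For each of them, $u_i$ has degree $3$ in $G[U']$. If $s>0$, there are at most $s$ distinct vertices $w_i$ and at most $r-s$ vertices $u_i$ of degree $2$. If $s=0$, all $w_i$ are equal to one vertex $w$. Then either $|U'\setminus U|\leq r$, or the $u_i$ are pairwise distinct and $w$ has degree $3$. In every case $\partial(U')\leq r$. So $U'$ is an extension of $U$, a contradiction. \qed
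\end{proof}

\begin{lemma}\label{lem:dodeca}
If $(t,\Delta)=(4,3)$, then $\tw(J)\leq\omega+1$.
\end{lemma}
\begin{proof}
For a short cycle $C$, start with $V(C)$ and take extensions until a closed set $U_C$ is reached. This set is thin, and $\partial(U_C)\leq5$. Let $X_C$ consist of the core edges of $G[U_C]$ and the short cycles inside $U_C$. Its boundary nodes are the exposed edges. By Lemmas~\ref{lem:thin} and~\ref{lem:exposed}, $X_C$ is a piece, and $C$ is interior to it.

Now let $e$ be a core edge, and let $I$ be an inner cycle through $e$. If $e$ is not interior to $X_I$, it lies on a short cycle $D$ that is not inside $U_I$. By $(*)$, $D$ meets $I$ only in the ends of $e$. By Lemma~\ref{lem:absorb}, $I$ is inside $U_D$. Both ends of $e$ then have degree $3$ in $G[U_D]$, so $e$ is interior to $X_D$ by $(*)$.

Every node of $J$ is thus interior to a piece, and Lemma~\ref{lem:pieces} applies. \qed
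\end{proof}

Lemmas~\ref{lem:small}, \ref{lem:ico} and~\ref{lem:dodeca} cover all pairs with $\kappa\leq3$. With Lemma~\ref{lem:exchange}, the first half of Theorem~\ref{thm:main} follows.

\section{Hardness}\label{sec:hard}
For $\kappa\geq4$, it suffices to treat the pairs $(2,6)$, $(3,4)$, $(4,4)$ and $(t,3)$ with $t\geq5$. We reduce from Vertex Cover on connected cubic graphs. This problem is \textbf{NP}-hard on planar graphs \cite{Moh}. Without planarity, it has no polynomial-time approximation scheme unless $\mathbf P=\mathbf{NP}$ \cite{AK}.

Our starting point is a variant of the connection between spanners and domination in the dual graph that Kobayashi \cite{Kob} uses. A short cycle \emph{guards} itself and every short cycle with which it shares an edge. A \emph{guard set} is a set of short cycles that guards all inner cycles.

\begin{lemma}\label{lem:guard}
Suppose that $G$ has $N$ short cycles and that every edge lies on at most two of them. Then a removable set of size $r$ can be turned into a guard set of size $N-r$ in polynomial time, and vice versa.
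\end{lemma}
\begin{proof}
Choose a witness for each edge of a removable set. If the witness of $e$ is inner, then $e$ lies on a second short cycle, which is not a chosen witness. So the $N-r$ cycles that were not chosen form a guard set.

Conversely, let $\Gamma$ be a guard set. For each short cycle $C\notin\Gamma$, choose an edge that is private or shared with a member of $\Gamma$. This edge lies on no other short cycle outside $\Gamma$. The chosen edges are thus distinct, and each has its cycle as a witness. \qed
\end{proof}

\subsubsection{The Gadgets.}
Consider the tiling of the plane by regular triangles, squares or hexagons. Two tiles are \emph{adjacent} if they share a side. We \emph{mark} three rows of tiles $a_{i,1},a_{i,2},\dots$, $i\in[3]$, called \emph{arms}. The \emph{patch} consists of the marked tiles and the tiles adjacent to them. A tile \emph{sees} the marked tiles that are equal or adjacent to it.

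\emph{Triangles.} We use coordinates with respect to the basis $(1,0)$, $(1/2,\sqrt3/2)$. Let $T^+(x,y)$ have the corners $(x,y)$, $(x+1,y)$, $(x,y+1)$, and let $T^-(x,y)$ have the corners $(x+1,y)$, $(x,y+1)$, $(x+1,y+1)$. Then $T^-(x,y)$ is adjacent to $T^+(x,y)$, $T^+(x+1,y)$ and $T^+(x,y+1)$. We mark
\[ a_{1,j}=T^+(j-1,0),\qquad a_{2,j}=T^-(0,-j),\qquad a_{3,j}=T^-(-j,0). \]

\emph{Squares.} We identify the tiles with $\mathbb Z^2$ and mark
\[ a_{1,j}=(2j-1,0),\qquad a_{2,j}=(0,1-2j),\qquad a_{3,j}=(1-2j,0). \]

\emph{Hexagons.} We identify the tiles with their centers $(1+3p/2,\,q\sqrt3/2)$, where $p$ and $q$ are integers of equal parity. Adjacent centers have distance $\sqrt3$. We mark $a_{1,j}=(3j-2,0)$, and we obtain the other arms by rotating about the origin by $120^\circ$ and $240^\circ$.

\begin{lemma}\label{lem:gadget}
In each of the three tilings, the following holds.
\begin{enumerate}
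\item[(a)] Every unmarked tile of the tiling is adjacent to a tile outside the patch.
\item[(b)] The inclusion-maximal sets seen by a tile are $\{a_{1,1},a_{2,1},a_{3,1}\}$ and the pairs $\{a_{i,j},a_{i,j+1}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Triangles.} The patch consists of all $T^\pm(x,0)$, the tiles $T^-(x,-1)$ with $x\geq0$, the tiles $T^+(x,1)$ with $x<0$, and the tiles $T^\pm(0,y)$ and $T^+(1,y)$ with $y<0$. The following table proves (a).
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{unmarked tile}&\text{range}&\text{adjacent tile outside the patch}\\ \hline
T^+(x,y)&y>0&T^-(x,y)\\
T^+(x,y)&y\leq0,\ x\neq0&T^-(x,y-1)\\
T^+(0,y)&y<0&T^-(-1,y)\\
T^-(x,y)&y\geq0&T^+(x,y+1)\\
T^-(x,y)&y<0,\ x<0&T^+(x,y)\\
T^-(x,y)&y<0,\ x>0&T^+(x+1,y)
\end{array}
\]
The only adjacencies among marked tiles join $a_{1,1}$ to $a_{2,1}$ and to $a_{3,1}$. The unmarked tiles that see more than one tile are $T^-(j-1,0)$, $T^+(0,-j)$ and $T^+(-j,0)$ for $j\geq1$. They see the consecutive pairs. This proves (b).

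\emph{Squares.} The patch consists of all $(x,0)$, the tiles $(x,\pm1)$ with odd $x$, the tiles $(0,y)$ with $y<0$, and the tiles $(\pm1,y)$ with odd $y<0$. Let $(x,y)$ be unmarked. If $y\geq0$, then $(x,y+1)$ is outside the patch. If $y<0$, we take $(1,y)$ for $x=0$, $(2x,y)$ for $|x|=1$, and $(x,y-1)$ for $|x|\geq2$. This proves (a).

The tile $(0,0)$ sees the first tiles of all three arms, and each of $(\pm1,-1)$ sees two of them. The tiles $(\pm2j,0)$ and $(0,-2j)$ see the consecutive pairs. Every other tile sees at most one tile, which proves (b).

\emph{Hexagons.} By symmetry, it suffices to prove (a) for centers in the sector of angles $[0^\circ,60^\circ]$. There, the centers with $q=0$ are marked. Those with $q\geq3$ have distance more than $\sqrt3$ from every arm, so they are outside the patch. From a center with $q=1$ we step by $(0,\sqrt3)$, and from a center with $q\geq2$ we step by $(3/2,\sqrt3/2)$. Both steps end in the sector at a center with $q\geq3$.

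Two tiles seen by a common tile have distance at most $2\sqrt3$. Among marked tiles, this holds only for pairs of first tiles and for consecutive pairs, since all other distances are at least $\sqrt{21}$. The tile $a_{1,1}$ sees the three first tiles, and $(3j-1/2,\sqrt3/2)$ sees $a_{1,j}$ and $a_{1,j+1}$. By symmetry, (b) follows. \qed
\end{proof}

Consider the graph formed by the corners and sides of the tiles of the patch. By (a), every tile outside the patch has a side that is missing from this graph. Also by (a), every unmarked tile of the patch has a side that belongs to no other tile of the patch. Every side of a marked tile belongs to two tiles of the patch.

\subsubsection{The Reduction.}
From $a_{i,3}$ on, the patch along arm $i$ is part of a straight periodic strip, and the three strips are congruent. Each strip is mirror symmetric in the line that crosses it perpendicularly at the center of $a_{i,20}$. We cut each strip along this line and call the bounded part of the patch a \emph{tripod}.

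Let $H$ be a connected cubic graph with $m$ edges. Take a tripod for every vertex of $H$, and assign its three cuts to the three incident edges. For every edge of $H$, glue the two cuts so that the halved tiles are completed and the two marked halves form one marked tile. We call the resulting tiles \emph{cells}. Their corners and sides form a connected graph $G_H$ of size $O(m)$.

If $H$ is planar, we can make $G_H$ planar by following a plane drawing of $H$. For squares and hexagons, the strips are symmetric about their axes, so any two cuts fit without a twist. A strip of triangles has one straight and one toothed border. Looking outwards, the teeth are on the right for arms $1$ and $3$, and on the left for arm $2$. Two cuts fit without a twist if one is a right cut and the other a left cut. To arrange this, orient $H$ so that every out-degree is $1$ or $2$. Such an orientation is given by an Euler tour of $H$ with a new vertex joined to all others. At each vertex, use the tripod or its mirror image so that exactly the outgoing edges receive right cuts. This respects the drawing, because two equal symbols and one different symbol have only one cyclic order.

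By the mirror symmetry, every tripod together with the next ten periods of the three adjoining strips is a copy of a part of the patch. Hence $G_H$ has maximum degree at most $6$, $4$ or $3$, respectively. Every cycle with at most $11$ edges lies in one such part, so it is a cycle of the tiling.

In the triangular tiling, every cycle of length $3$ bounds a tile. The same holds for the cycles of length at most $5$ in the square tiling. In the hexagonal tiling, a cycle of length at most $11$ either bounds a tile, or has length $10$ and bounds two adjacent tiles, because three or more hexagons have perimeter at least $12$ \cite{HH}. In the second case both tiles are cells. Indeed, if one of them were outside the patch, the proof of (a) would give an infinite sequence of adjacent tiles outside the patch that starts in it, and this sequence would cross a missing side of the cycle.

The short cycles of $G_H$ are therefore exactly the cells in the following cases: triangles with $t=2$, squares with $t\in\{3,4\}$, and hexagons with $5\leq t\leq8$. For larger $t$, we subdivide the hexagonal graph.
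\begin{itemize}
\item If $t\geq11$, replace every edge by a path of $s=\lfloor(t+1)/6\rfloor\geq2$ edges. The cells then have length $6s\leq t+1$. All other cycles have length at least $10s>6s+5\geq t+1$.
\item If $t\in\{9,10\}$, choose a set $M$ containing exactly three edges of every cell, and subdivide each edge of $M$ once. The cells then have length $9$. The cycles around two cells have length at least $14$, and all others have length at least $12$.

To find $M$, form a multigraph on the cells and one extra vertex. Each edge of $G_H$ joins its two cells, or joins its only cell to the extra vertex. This multigraph is connected, and all cells have degree $6$, so it is Eulerian. Let $M$ consist of every second edge of an Euler tour starting at the extra vertex.
\end{itemize}
In all cases, the short cycles are the cells, every edge lies on at most two of them, and the inner cycles are the marked cells.

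Let $H'$ arise from $H$ by replacing every edge by a path of $39$ edges. The marked cells correspond to the edges of $H'$. By Lemma~\ref{lem:gadget}(b), the maximal sets of inner cycles guarded by one cell are exactly the sets of edges at one vertex of $H'$. So guard sets and vertex covers of $H'$ can be turned into each other without increasing their size.

Subdividing an edge twice raises the vertex cover number $\tau$ by exactly one, and any cover of the subdivided graph yields a cover of the original graph with at least one vertex fewer. Hence $\tau(H')=\tau(H)+19m$. If $N$ is the number of cells, Lemma~\ref{lem:guard} shows that a largest removable set has size
\begin{equation}\label{eq:opt}
N-19m-\tau(H).
\end{equation}
This proves \textbf{NP}-hardness on planar graphs.

Moreover, a $t$-spanner with $k$ edges more than the optimum yields a vertex cover of $H$ of size at most $\tau(H)+k$ in polynomial time. The constructed graph has $O(m)$ edges, and $\tau(H)\geq m/3$. An approximation scheme for Minimum $t$-Spanner would thus give one for Vertex Cover on cubic graphs. This completes the proof of Theorem~\ref{thm:main}.

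\section{Edge Costs}\label{sec:cost}
Give every edge of $B$ the cost of the edge of $G$ at which it ends. A cheapest $t$-spanner then corresponds to an induced matching of maximum weight. So Lemma~\ref{lem:small} proves Theorem~\ref{thm:cost} for $\kappa\leq2$, and Theorem~\ref{thm:main} proves it for $\kappa\geq4$.

For the two pairs with $\kappa=3$, we reduce from Dominating Set, which is \textbf{NP}-hard on connected cubic planar graphs \cite{KYK}. Let $H$ be such a graph with $m$ edges, and fix a plane drawing. Let $H''$ arise from $H$ by subdividing every edge six times.

\begin{lemma}\label{lem:ribbon}
For $(t,\Delta)\in\{(2,5),(4,3)\}$, we can construct in polynomial time a degree-$\Delta$ bounded planar graph with costs in $\{0,1\}$ that has the following property. Its short cycles correspond to the vertices of $H''$, its edges of cost $1$ correspond to the edges of $H''$, and the incidences are the same.
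\end{lemma}
\begin{proof}
Let $(t,\Delta)=(2,5)$. Replace every vertex of $H$ by a triangle, with one side facing each incident edge. For an edge $uv$, let $x_0,x_1$ be the ends of its side at $u$ in clockwise order, and let $x_7,x_6$ be the ends of its side at $v$ in clockwise order. Add vertices $x_2,\dots,x_5$, and join $x_k$ and $x_l$ whenever $1\leq|k-l|\leq2$. The edges $x_kx_{k+1}$ get cost $1$, and all others get cost $0$.

The even and the odd vertices form the two borders of an untwisted strip, so the graph is planar. Each corner of an original triangle gains one edge from one strip and two edges from another, so it has degree $5$. The only new triangles are the six triangles $x_kx_{k+1}x_{k+2}$ of each strip.

Let $(t,\Delta)=(4,3)$. Replace every vertex of $H$ by three pentagons $P_i=o\,p_ix_iy_ip_{i+1}$ around a common vertex $o$, with indices modulo $3$. Assign the edges $x_iy_i$ to the three incident edges of $H$. For each edge of $H$, join the two assigned edges by an untwisted ladder that has them as its first and last rung. The ladder has $6-k$ squares, where $k$ is the number of its ends that lie at a pentagon $P_2$ or $P_3$. All rungs and all edges $op_1$ and $op_2$ get cost $1$, and all other edges get cost $0$.

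This graph is planar and degree-$3$ bounded. Apart from the pentagons, the cycles within a vertex gadget have length $8$ or $9$. Apart from the squares, the cycles using a side edge of a ladder have length at least $6$. The pentagons $P_1$ represent the vertices of $H$. The other pentagons and the squares represent the subdivision vertices. \qed
\end{proof}

Some cheapest $t$-spanner of this graph keeps all edges of cost $0$. A set $R\subseteq E(H'')$ of edges of cost $1$ is removable if and only if each of its edges has an end that meets no other edge of $R$. This means that $(V(H''),R)$ is a forest of stars, where isolated vertices count as stars.

The centers of the stars form a dominating set. Conversely, a dominating set gives a forest of stars by attaching every other vertex to one of its dominators. The largest size of $R$ is therefore $|V(H'')|-\gamma(H'')$, where $\gamma$ is the domination number (see also \cite{Nie}).

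Finally, replacing an edge $uv$ by a path $uabcv$ raises $\gamma$ by exactly one. To extend a dominating set, add $c$ if the set contains $u$, add $a$ if it contains $v$ but not $u$, and add $b$ otherwise. Conversely, a dominating set of the new graph meets $\{a,b,c\}$. If it contains exactly one of these vertices, delete that vertex. If it contains more, replace them by $u$. Hence $\gamma(H'')=\gamma(H)+2m$, and the cost of a cheapest $t$-spanner determines $\gamma(H)$. This proves Theorem~\ref{thm:cost}.

\section{Non-Dominated Set and Extreme Points}\label{sec:msp}
Let $H$ be a connected cubic planar graph with $m$ edges. Let $G_H=(V,E)$ be the planar graph of Section~\ref{sec:hard} built from hexagons, without subdivisions. We view it as an unweighted MSp instance. Let $r=N-19m-\tau(H)$ be the value \eqref{eq:opt} for $t=5$.

\begin{lemma}\label{lem:extreme}
The value vector $(|E|-r,\,5)$ is an extreme point.
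\end{lemma}
\begin{proof}
Put $\mu=|E|-|V|+1$. The steps in the proof of Lemma~\ref{lem:gadget}(a) lead from every hexagon outside the patch to infinity, so a tripod has no holes. The faces of $G_H$ are thus the $N$ cells and one face for each face of $H$. Euler's formula gives $\mu\leq N+m$.

For every edge of $H$, there are $39$ marked cells and at least $38$ unmarked cells that see a consecutive pair. Hence $N\geq77m$, and
\[ 2r\geq2N-40m>N+m\geq\mu. \]

Every cycle of $G_H$ has length $6$ or at least $10$. So every connected spanning subgraph has stretch factor $1$, $5$ or at least $9$. Weight the cost by $1$ and the stretch factor by $\mu/8$. With stretch factor $1$, the weighted sum is $|E|+\mu/8$. With stretch factor at least $9$, it is at least $(|E|-\mu)+9\mu/8=|E|+\mu/8$. With stretch factor $5$, its minimum is
\[ |E|-r+5\mu/8<|E|+\mu/8, \]
and it is attained only by the stated vector. \qed
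\end{proof}

An unweighted instance has at most one non-dominated vector for each stretch factor, and hence at most $|V|$ in total. An output-polynomial algorithm for MSp or MSp\textsuperscript{YEx} would thus run in polynomial time on $G_H$. By Lemma~\ref{lem:extreme}, its output contains exactly one vector with stretch factor $5$, and this vector determines $\tau(H)$. This proves Theorem~\ref{thm:msp}.

\section{Conclusion}\label{sec:end}
For undirected graphs with unit lengths, the number $\kappa=(t-1)(\Delta-2)$ determines the complexity of finding an optimal $t$-spanner. The problem is tractable with arbitrary costs for $\kappa\leq2$. For $\kappa=3$, it is tractable with unit costs and \textbf{NP}-hard with costs in $\{0,1\}$. For $\kappa\geq4$, it is \textbf{NP}-hard already with unit costs.

We have not optimized the treewidth bounds. An explicit description of the graphs $J$ for $\kappa=3$ could lead to practical algorithms. It is also natural to ask for the corresponding classification for directed graphs.

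\end{document}
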